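# An Asymptotically Exact Worst Likely Assignment Bound for Any Training Procedure That Beats Chance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bax and Callejas proved that the largest error over a set of likely assignments is a valid transductive error bound for any training procedure. Their theorem does not limit how far the bound can lie above the error. We construct a filter that keeps their validity guarantee and controls this slack. Suppose the error is at most some $q<1/2$ with high enough probability, and the training and working sets each have at least a large constant times $1/q$ examples. Then the bound exceeds the realized error by an arbitrarily small fraction of $q$. The filter is not told $q$, no examples are withheld from training, and no stability or capacity condition is imposed. The threshold $1/2$ and the order $1/q$ cannot be improved.

**Keywords:** error bound, transduction, worst likely assignment, estimability, minimax estimation

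## 1. Introduction

A worst likely assignment bound (Bax and Callejas, 2008) filters the possible labelings of the working examples and reports the largest error among those that remain. The main theorem of that paper says that a permutation filter gives a bound that holds with probability at least $1-\delta$, for any training procedure and distribution. It says nothing about tightness. Section 6 gives a threshold classifier that never errs, yet receives a bound of at least $1/3$ from arbitrarily large samples. Bax (2015) proposed a filter that performs better in experiments and asked what a best error bound should mean. Transductive and batch conformal predictors (Vovk, 2013; Gazin et al., 2024) rest on the same permutation principle.

Known tightness guarantees restrict the training procedure. They use bounded capacity, locality (Devroye and Wagner, 1979; Bax et al., 2019), stability (Gastpar et al., 2024b), or combinations of such properties (Feldman et al., 2026). Disagreement bounds (Kääriäinen, 2005; Bax and Le, 2015; Bazinet et al., 2026) apply to any procedure. They validate a surrogate classifier and count every disagreement with it as an error. If both classifiers have error $q$ and err on different examples, the result is about $3q$. On the negative side, Gastpar et al. (2024a,b) and Feldman et al. (2026) give procedures whose error cannot be estimated from the training sample by any method.

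We show that once the working inputs are known, reliably doing better than chance is enough. Our bound is valid for every distribution. For each distribution on which the procedure's error is reliably at most $q<1/2$, the bound is within $\gamma q$ of the realized error, where $\gamma>0$ is arbitrary. This holds at each given pair of sample sizes, and $q$ may be as small as a constant divided by the smaller size. We know of no earlier published bound that has leading constant one for unrestricted training procedures. The result concerns what the data can certify: the constants are large and the computation is exponential.

The proof has two parts. First, the labelings that a procedure learns reliably are organized around reference labelings, which can be listed without knowing which of the relevant examples were used for training. Second, near a reference labeling, the error of any procedure can be estimated. The second part uses the link between estimability and posterior variance (Gastpar et al., 2024b), and a minimax step of the kind noted by Feldman et al. (2026). It also borrows the potential functions behind the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). That lemma controls posterior correlations after a random number of observations, whereas we must control them after a prescribed number.

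Section 2 sets up notation. Section 3 states the bound and derives it from three validators. Section 4 constructs estimators near a reference labeling. Section 5 finds the references and completes the validators. Section 6 proves limits on the original filter and on all valid bounds. Section 7 lists open problems.

## 2. Concepts and Notation

There are $t$ training examples and $w$ working examples, drawn i.i.d. from a distribution over inputs and labels in $\{0,1\}$. (The upper bounds use only exchangeability.) Let $n=\min(t,w)$. The training labels and all inputs are observed. A *training procedure* is any measurable map from these observations to predictions for the working labels. If it is randomized, we condition on its seed and reuse that seed when retraining.

For an *assignment* $a\in\{0,1\}^w$, let $E(a)$ be the fraction of predictions that differ from $a$. Let $a^*$ be the actual working labels and let $E^*=E(a^*)$. A *filter* uses the observations, the procedure, and independent randomness to select a *likely set* $L$ of assignments. Its bound is
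$$B=\max_{a\in L}E(a),$$
with $B=0$ if $L$ is empty. A *validator* uses the same information and either abstains or answers with a number $\tilde E$.

All our validators use the following reduction, with a parameter $1\le r\le n$. Draw a uniform size-$t$ subset $S$ of $\{1,\dots,t+w\}$. Place the training examples, in order, at the positions in $S$, and the working examples, in order, at the other positions. By exchangeability, the resulting sequence is independent of $S$. Draw a uniform size-$r$ subset $R$ of $S$. Let $V=S\setminus R$, and let $\Omega$ be the complement of $V$. Its size is
$$m=w+r\le 2w.$$

A *word* is an element of $\{0,1\}^\Omega$. Let $d$ be Hamming distance, and let $y$ be the word of actual labels. For a size-$r$ subset $R'$ of $\Omega$ and a word $z$, run the procedure with training positions $V\cup R'$, using the actual labels on $V$ and $z$ on $R'$. Let $D(R',z)$ be the word that equals $z$ on $R'$ and equals the resulting predictions elsewhere. It depends on $z$ only through the restriction $z_{R'}$. Set $h=D(R,y)$. Then
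$$d(h,y)=wE^*.$$

The map $D$, the set $R$, and the labels $y_R$ are known. Conditional on the rearranged sequence and on $V$, both $D$ and $y$ are fixed, while $R$ is uniform over the size-$r$ subsets of $\Omega$. Whenever we choose a list or an estimator for $D$, we do so by a fixed rule that does not look at $R$.

We will often use the fact that the mean of a uniform size-$s$ sample without replacement has variance at most the population variance divided by $s$.

## 3. Error Bound and Algorithm

Section 3.1 states the result. Section 3.2 states the guarantees of the validators, which are proved in Section 5. Section 3.3 assembles the filter and proves the result.

### 3.1 Bound

Given $\gamma$ and $K\ge2$, call $q$ *reliable* for a procedure and a distribution if $K/n\le q\le 1/2-\gamma$ and
$$P(E^*>\rho)\le\exp\left(-K\ln^5\min\{1/\rho,\ \rho n\}\right)\quad\text{for all }\rho\in[q,1/2-\gamma].\tag{1}$$
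The single inequality $P(E^*>q)\le\exp(-K\ln^5(1/q))$ implies (1). So for fixed $q$, the requirement is only that $P(E^*>q)$ be below a constant, independent of the sample sizes. Nothing is assumed about the procedure at any other sample size.

**Theorem 3.1.1**

*Let $\gamma\in(0,1/4]$ and $\delta\in(0,1)$. There is a constant $K=K(\gamma,\delta)$ such that, for all $t$ and $w$ and every training procedure, there is a filter with the following properties.*

*(a) For every distribution, with probability at least $1-\delta$, we have $a^*\in L$ and hence $E^*\le B$.*

*(b) For every distribution and every reliable $q$, with probability at least $1-\delta$, we have $a^*\in L$ and $|E(a)-E^*|\le\gamma q$ for all $a\in L$. In particular,*
$$E^*\le B\le E^*+\gamma q.$$

*If (b) is required only for reliable $q\le1/K$, then $K$ can be taken polynomial in $1/(\gamma\delta)$.*

Part (a) is the guarantee of Theorem 3.1 of Bax and Callejas (2008). Part (b) is the improvement. Intersecting $L$ with their likely set at level $\delta'$ gives a bound no larger than either bound, with failure probability at most $\delta+\delta'$.

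The parameter $\gamma$ can be removed in the limit.

**Corollary 3.1.2**

*For each $\delta$, there are filters satisfying (a) such that the following hold along any sequence of sample sizes, procedures, and distributions with $n\to\infty$, for all constants $\gamma,c,\epsilon>0$.*

1. *If $P(E^*>1/2-\gamma)\to0$, then $P(B>E^*+\epsilon)\to0$.*
2. *If $q_n\le1/2-\gamma$, $nq_n\to\infty$, and $P(E^*>\rho)\le e^{-c\rho n}$ for all $\rho\ge q_n$, then $P(B>E^*+\epsilon q_n)\to0$.*

**Proof of Corollary 3.1.2**

Intersect the likely sets for $\gamma_i=2^{-i-1}$ and $\delta_i=2^{-i}\delta$ over $i\ge1$. A union bound gives (a). Fix $i$ with $\gamma_i\le\min(\gamma,\epsilon)$. For filter $i$ and large $n$, the value $1/2-\gamma_i$ is reliable in the first case, and $q_n$ is reliable in the second. So the probability in question is eventually at most $\delta_i$. Let $i\to\infty$. ∎

### 3.2 Validators

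Each lemma below holds for every training procedure, and its inequalities hold for every distribution.

**Lemma 3.2.1 (coarse validator)**

*For $\gamma\in(0,1/4]$ and $\alpha,\beta>0$, there are $n_0$ and $\theta>0$, depending only on these parameters, such that for $n\ge n_0$ some validator satisfies*
$$P(\text{it answers and }|\tilde E-E^*|>\alpha)\le\beta,$$
$$P(\text{it abstains})\le\beta+P(E^*>1/2-\gamma)/\theta.$$

**Lemma 3.2.2 (fine validator)**

*For $\rho\in(0,1/20]$ and $1\le r\le n$, some validator satisfies*
$$\mathbb E\left[(\tilde E-E^*)^2\,I(\text{it answers and }E^*\le2\rho)\right]\le1800\rho^2\left(\rho^{1/2}+(\rho r)^{-1/4}\right),$$
$$P(\text{it abstains or }E^*>\rho)\le4e^{20\rho r}P(E^*>\rho),$$
*where $I$ is the indicator function.*

**Lemma 3.2.3 (one-sided validator)**

*For $\rho\in(0,1)$ and $1\le r\le n/6$, some statistic $U\in[0,\infty]$ satisfies*
$$P(U<E^*)\le\frac2{\rho^2r},\qquad P(U>7\rho)\le\frac2{\rho^2r}+4\cdot6^rP(E^*>\rho).$$

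The fine validator can be trusted only when $E^*\le2\rho$. So the filter uses a ladder of scales, in which each validator removes the assignments that the next one cannot judge. The third lemma is needed only for the polynomial value of $K$.

### 3.3 Algorithm

Choose $\rho_0\le1/20$ and $M\ge1$, with $1/\rho_0$ and $M$ polynomial in $1/(\gamma\delta)$, such that
$$28800\,\gamma^{-2}\left(4\rho_0^{1/2}+10M^{-1/4}\right)\le\delta/4.\tag{2}$$
Let $\rho_j=2^{-j}\rho_0$. Let $J$ be the largest $j\ge0$ with $\rho_j\ge300M/n$. (If there is none, use no fine validators.) For $0\le j\le J$, define
$$s_j=1+\min(j,J-j),\qquad r_j=\lceil Ms_j^5/\rho_j\rceil.$$
Since $(1+i)^52^{-i}<300$ for all integers $i\ge0$, we have $r_j\le n$.

**Algorithm 3.3.1**

1. Start with all assignments in $L$. If $n<K$, go to Step 4.
2. Run the coarse validator with $\alpha=\gamma\rho_0/2$ and $\beta=\delta/8$. If it answers $\tilde E$, remove each $a$ with $|E(a)-\tilde E|>\alpha$.
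3. For $j=0,\dots,J$, run the fine validator with $\rho_j$ and $r_j$. If it answers $\tilde E_j$, remove each $a$ that has both $E(a)\le2\rho_j$ and $|E(a)-\tilde E_j|>\gamma\rho_j/4$.
4. Return $L$ and $B$.

**Proof of Theorem 3.1.1**

Take $K\ge\max(n_0,600M)$. Step 2 removes $a^*$ with probability at most $\delta/8$. By Lemma 3.2.2 and Markov's inequality, level $j$ removes it with probability at most
$$28800\,\gamma^{-2}\left(\rho_j^{1/2}+M^{-1/4}s_j^{-5/4}\right).$$
Each positive integer occurs at most twice among the $s_j$. Also $\sum_{s\ge1}s^{-5/4}\le5$ and $\sum_{j\ge0}2^{-j/2}\le4$. So by (2), these probabilities total at most $\delta/4$. Hence $P(a^*\notin L)\le\delta/2$, which proves (a).

Now let $q$ be reliable. Consider the event that $a^*\in L$, the coarse validator answers, and at every level with $\rho_j\ge q$ the fine validator answers and $E^*\le\rho_j$. We have
$$\min(1/\rho_j,\rho_jn)\ge2^{s_j},\qquad\rho_jr_j\le2Ms_j^5.$$
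So (1) and the first two lemmas show that the event fails with probability at most
$$\frac\delta2+\frac\delta8+\frac{e^{-K\ln^52}}\theta+8\sum_{s\ge1}\exp\left((40M-K\ln^52)s^5\right).\tag{3}$$
Increase $K$ until this is at most $\delta$.

Suppose the event occurs, and let $a\in L$. Both $a$ and $a^*$ survive Step 2, so $|E(a)-E^*|\le\gamma\rho_0$. This proves (b) if $q>\rho_0$.

Otherwise, let $j^*$ be the last level with $\rho_{j^*}\ge q$. Since $\rho_J<600M/n\le q$, we have $j^*<J$ and $\rho_{j^*}<2q$. Step 2 gives $E(a)\le E^*+\gamma\rho_0\le2\rho_0$. If $j\le j^*$ and $E(a)\le2\rho_j$, then level $j$ tests both $a$ and $a^*$, and both survive. So
$$|E(a)-E^*|\le\gamma\rho_j/2.$$
If $j<j^*$, this and $E^*\le\rho_{j+1}$ give $E(a)\le2\rho_{j+1}$. By induction, $|E(a)-E^*|\le\gamma\rho_{j^*}/2\le\gamma q$, which proves (b).

For the last claim, replace Step 2 as follows. Compute $U$ from Lemma 3.2.3 with $\rho=\rho_0/4$ and $r=\lceil16/(\rho^2\delta)\rceil$, and remove each $a$ with $E(a)>U$. Take $K\ge\max(6r,1/\rho,600M)$, so that $q\le1/K$ implies $q\le\rho$. The event $U\le7\rho$ gives $E(a)\le2\rho_0$ and starts the same induction. In (3), $1/\theta$ becomes $4\cdot6^r$. A value of $K$ polynomial in $1/(\gamma\delta)$ now suffices. ∎

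## 4. Estimating Error Near a Reference Word

Throughout this section, $R$ is a uniform size-$r$ subset of $\Omega$, and $h$ is an arbitrary known word-valued function of $(R,y_R)$. Section 4.1 reduces estimation to a bound on posterior variance. Section 4.2 treats words close to a fixed reference $c$. Section 4.3 treats words that are only correlated with $c$.

### 4.1 From Priors to Individual Words

**Lemma 4.1.1**

*Let $\mathcal Y$ be a nonempty set of words, and let $F(R,y)\in[0,m]$. Suppose that $\mathbb E\operatorname{Var}(F\mid R,y_R)\le v$ whenever $y$ is drawn from a prior on $\mathcal Y$, independently of $R$. Then some function $f$ satisfies $\mathbb E_R(f(R,y_R)-F(R,y))^2\le v$ for every $y\in\mathcal Y$.*

**Proof of Lemma 4.1.1**

The estimators with values in $[0,m]$ form a compact convex set, and so do the priors. Mean squared error is continuous, convex in the estimator, and linear in the prior. By the minimax theorem (Sion, 1958), the minimum over estimators and the maximum over priors commute. For a fixed prior, the minimum is the expected posterior variance. ∎

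Given a prior, let $C$ be the posterior covariance matrix of $y$ given $(R,y_R)$. Let $C_j$ be its column $j$, and let $\|C\|$ be its Frobenius norm. Rows and columns indexed by $R$ vanish. For any vector $x$ determined by the observations,
$$\operatorname{Var}(\langle x,y\rangle\mid R,y_R)\le\|x\|_2^2\,\|C\|.\tag{4}$$

### 4.2 Words Close to the Reference

When disagreements with $c$ are rare, an observed disagreement is far more informative than an observed agreement. The number of observed disagreements is random even though $r$ is fixed. This takes the place of the random sample size in the pinning lemma.

**Lemma 4.2.1**

*Let $1\le r\le m/2$ and $\lambda>0$, and let $c$ be a word. There is an estimator $f_c(R,y_R)$ such that every $y$ with $d(y,c)\le\lambda$ satisfies*
$$\mathbb E_R\left[(f_c-d(h,y))^2\,I(d(h,c)\le\lambda)\right]\le32\lambda^2\left[\left(\frac\lambda m\right)^{1/2}+\left(\frac m{\lambda r}\right)^{1/4}\right].$$

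**Proof of Lemma 4.2.1**

Add $c$ modulo two to all words, so that $c=0$. Write $|y|$ for the number of ones. We apply Lemma 4.1.1 to $F=d(h,y)I(|h|\le\lambda)$, so fix a prior with $|y|\le\lambda$. Since $F\in[0,2\lambda]$, the claim is trivial unless $m\le\lambda r$, which we assume. Estimating $|y|$ by $(m/r)|y_R|$ shows that
$$\mathbb E\operatorname{Var}(|y|\mid R,y_R)\le\lambda m/r.\tag{5}$$

Draw $j$ uniformly from $\Omega\setminus R$. Let $\mu$ and $\mu'$ be the posterior means of $y$ before and after also observing $y_j$. Let $\Gamma=\|\mu\|_2^2$ and $\Gamma'=\|\mu'\|_2^2$. Both lie in $[0,\lambda]$. Given $(R,y_R,j)$,
$$\mu'-\mu=\begin{cases}C_j/\mu_j&\text{if }y_j=1,\text{ which has probability }\mu_j,\\-C_j/(1-\mu_j)&\text{if }y_j=0.\end{cases}\tag{6}$$
We bound $\mathbb E[y_j(\Gamma'-\Gamma)]$ from both sides.

For the upper bound, let $p=|y|/m\le\lambda/m$. Given $y$, the value $\Gamma'$ depends only on the set $R\cup\{j\}$. So in $\mathbb E[(y_j-p)\Gamma']$ we may replace $y_j$ by the mean of $y$ over that set. In $\mathbb E[(y_j-p)\Gamma]$ we may replace $y_j$ by the mean over $\Omega\setminus R$. Both sets are uniform and have size at least $r$. By Cauchy–Schwarz, each expectation is at most $\lambda\sqrt{\lambda/(mr)}$ in absolute value.

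Next, $|C_{ij}|\le\mathbb E[y_iy_j\mid R,y_R]+\mu_i\mu_j$, so $\sum_{i,j}|C_{ij}|\le2\lambda^2$. With (6), this gives
$$\mathbb E|\Gamma'-\Gamma|\le2\,\mathbb E\|\mu'-\mu\|_1\le\frac{8\lambda^2}{m-r}\le\frac{16\lambda^2}m.$$
Writing $y_j=(y_j-p)+p$, we obtain
$$\mathbb E[y_j(\Gamma'-\Gamma)]\le2\lambda\sqrt{\frac\lambda{mr}}+\frac{16\lambda^3}{m^2}.\tag{7}$$

For the lower bound, (6) gives
$$(m-r)\,\mathbb E[y_j(\Gamma'-\Gamma)\mid R,y_R]=\sum_{j:\,\mu_j>0}\left(2\langle\mu,C_j\rangle+\frac{\|C_j\|_2^2}{\mu_j}\right)\ge2\operatorname{Cov}(\langle\mu,y\rangle,|y|\mid R,y_R)+\|C\|^2.$$
Since $0\le\langle\mu,y\rangle\le\lambda$, (5) bounds the expected absolute value of this covariance by $\lambda\sqrt{\lambda m/r}$. Combining with (7),
$$\mathbb E\|C\|^2\le\lambda^2\left(4\sqrt{\frac m{\lambda r}}+\frac{16\lambda}m\right).$$

Finally, $d(h,y)=|h|+|y|-2\langle h,y\rangle$. By (4) and (5), the expected posterior variance of $F$ is at most
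$$\frac{2\lambda m}r+8\lambda\,\mathbb E\|C\|\le\lambda^2\left[\frac{2m}{\lambda r}+16\left(\frac m{\lambda r}\right)^{1/4}+32\left(\frac\lambda m\right)^{1/2}\right].$$
Since $m\le\lambda r$, this is at most the claimed bound. ∎

### 4.3 Words Correlated with the Reference

Define $\operatorname{cor}(z,z')=1-2d(z,z')/m$. Let $N(r)$ be the largest integer $N$ with $N^{4^N}\le r/2$. Note that $N(r)\to\infty$ as $r\to\infty$.

The idea of the next proof is that an abrupt gain in predictive power at a prescribed sample size must multiply the posterior probabilities of nearly all actual labels by the same factor. Correlation with a reference forces that factor to be close to one.

**Lemma 4.3.1**

*Let $\sigma\in(0,1]$, $m\ge4r$, and $N=N(r)\ge2$, and let $c$ be a word. There is an estimator $f_c(R,y_R)$ such that every $y$ with $\operatorname{cor}(y,c)\ge\sigma$ satisfies*
$$\mathbb E_R(f_c-d(h,y))^2\le5m^2\sigma^{-1/2}N^{-1/4}.$$

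**Proof of Lemma 4.3.1**

In this proof, code a label as $+1$ if it agrees with $c$ and as $-1$ otherwise. Fix a prior under which the mean $\bar y$ of the coordinates is always at least $\sigma$.

For disjoint sets $T$ and $A$, let $p_T(A)$ be the conditional probability of the realized labels $y_A$ given $y_T$, and let $\ell_T(A)=-\ln p_T(A)$. For a single position $i$, write $p_T(i)$ and $\ell_T(i)$. With $\mu_T(i)=\mathbb E[y_i\mid y_T]$, we have
$$y_i\,p_T(i)=\tfrac12(y_i+\mu_T(i)).\tag{8}$$
Put $\Omega$ in uniformly random order, independently of $y$. Let $T_k$ be the first $k$ positions, and take $R=T_r$.

*Step 1: choose two nested windows.* Let $H_k=\mathbb E\,\ell_{T_k}(i)$, where $i$ is the position at any fixed rank after $k$. These conditional entropies are nonincreasing in $k$ and lie in $[0,\ln2]$. For $k<k'$ and $i$ at a fixed rank after $k'$,
$$\mathbb E|\ell_{T_k}(i)-\ell_{T_{k'}}(i)|\le3\sqrt{H_k-H_{k'}}.\tag{9}$$
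To see this standard consequence of Pinsker's inequality, condition on the order and on $y_{T_{k'}}$. The difference is then a log likelihood ratio whose mean is a relative entropy $x$. Its negative part has mean at most the total variation distance, which is at most $\sqrt{x/2}$. So its absolute value has mean at most $x+\sqrt{2x}$. Now use $\mathbb Ex=H_k-H_{k'}\le1$ and Jensen's inequality.

The total decrease of $H_k$ is less than one. So among the $N$ choices $u=N^{4^l}$, $v=u^4$, for $0\le l<N$, one satisfies
$$(H_{r-v}-H_{r-u})+(H_{r+u}-H_{r+v})\le1/N.$$
Fix this choice. Write $T^-=T_{r-u}$ and $T^+=T_{r+u}$. Let $i$ be the position of rank $r+v+1$, and let $Q=T_{r+v+1}\setminus T_{r-v}$. Define
$$\Delta(j)=\ell_{T^-}(j)-\ell_{T^+}(j)\quad(j\notin T^+),$$
$$\Delta'(j)=\ell_{T_{r-v}}(j)-\ell_{T_{r+v+1}\setminus\{j\}}(j)\quad(j\in Q).$$
By (9),
$$\mathbb E|\Delta(i)-\Delta'(i)|\le6/\sqrt N.\tag{10}$$

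*Step 2: $\Delta$ is nearly constant across positions.* Given $y$ and the sets $T_{r-v}$ and $Q$, the function $\Delta'$ is fixed and the order within $Q$ is uniform. Let $\kappa$ be the mean of $\Delta'$ over $Q$. Let $\phi$ be $\operatorname{sign}(\Delta'-\kappa)$ minus its mean over $Q$. Then $|\phi|\le2$, its variance over $Q$ is at most one, and
$$\mathbb E|\Delta'(i)-\kappa|=\mathbb E[\phi(i)\Delta'(i)].\tag{11}$$

Let $A=T^+\setminus T^-$. Expanding $\ell_{T^-}(A\cup\{i\})$ by the chain rule in both orders gives
$$\Delta(i)=\ell_{T^-}(A)-\ell_{T^-\cup\{i\}}(A).\tag{12}$$
For any disjoint $T$ and $A$, counting the labelings of $A$ gives $P(\ell_T(A)>|A|\ln2+x)\le e^{-x}$. So each term on the right of (12) has $L^2$ norm at most $2u\ln2+\sqrt2\le3u$.

The first term is unchanged when $i$ is exchanged with another member of $Q\setminus T^+$. The second is unchanged when $i$ is exchanged with a member of $T^-\setminus T_{r-v}$. So, in the expectation of $\phi(i)$ times either term, we may replace $\phi(i)$ by its mean over a uniform subset of $Q$ of size $v-u+1\ge u^4/2$. That mean has $L^2$ norm at most $\sqrt2/u^2$. By Cauchy–Schwarz,
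$$|\mathbb E[\phi(i)\Delta(i)]|\le6\sqrt2/u\le9/N.$$
Combining with (10) and (11),
$$\mathbb E|\Delta(i)-\kappa|\le\frac6{\sqrt N}+\frac{12}{\sqrt N}+\frac9N\le\frac{27}{\sqrt N}.\tag{13}$$

*Step 3: the constant is nearly zero.* Write $p_\pm=p_{T^\pm}$ and $\tau=\tanh(\kappa/2)$. We have $(p_+-p_-)/(p_++p_-)=\tanh(\Delta/2)$ and $p_++p_-\le2$. So
$$\left|p_+(j)-p_-(j)-\tau\,(p_+(j)+p_-(j))\right|\le|\Delta(j)-\kappa|.\tag{14}$$

Let $G=Q\setminus T^+$, and let $b_\pm$ be the mean of $y_jp_\pm(j)$ over $j\in G$. We claim that
$$\mathbb E|b_\pm-\bar y|\le3/N.\tag{15}$$
Let $T$ be $T^-$ or $T^+$. Each of $T$, $\Omega\setminus T$, and $G$ has at least $N^2$ members. Let $Y$ be the mean of $y$ outside $T$. Both $Y$ and the observed mean of $y$ on $T$ are within $1/N$ of $\bar y$ in $L^2$. Hence $\mathbb E[Y\mid T,y_T]$ is within $2/N$ of $Y$. By (8), the mean of $y_jp_T(j)$ outside $T$ is $(Y+\mathbb E[Y\mid T,y_T])/2$, which is within $2/N$ of $\bar y$. Given $y$ and $T$, the set $G$ is a uniform subset of $\Omega\setminus T$, so averaging over $G$ adds at most $1/N$. This proves (15).

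Multiply the expression inside the absolute value on the left of (14) by $y_j$, and average over $G$. Given $y$, $T_{r-v}$, $Q$, $T^-$, and $T^+$, the position $i$ is uniform in $G$. So (13) yields
$$\mathbb E|b_+-b_--\tau(b_++b_-)|\le27/\sqrt N.$$
Using (15), $|\tau|\le1$, and $\bar y\ge\sigma$, we get $2\sigma\,\mathbb E|\tau|\le27/\sqrt N+12/N$. Then (13) and (14) give
$$\mathbb E|p_+(i)-p_-(i)|\le\frac{27}{\sqrt N}+2\,\mathbb E|\tau|\le\frac{66}{\sigma\sqrt N}.\tag{16}$$

*Step 4: bound the covariance at sample size $r$.* Let $j$ be the position of rank $r+1$. Given $(R,y_R,i,j)$, revealing $y_j$ changes the posterior mean of $y_i$ by an amount whose mean square is $C_{ij}^2/C_{jj}\ge C_{ij}^2$, with $0/0=0$. The sequence $\mu_{T_k}(i)$, for $k\le r+v$, is a martingale. So
$$\mathbb E\,C_{ij}^2\le\mathbb E(\mu_{T^+}(i)-\mu_{T^-}(i))^2\le4\,\mathbb E|p_+(i)-p_-(i)|.$$
The pair $(i,j)$ is uniform over distinct positions outside $R$. Adding the diagonal entries and using (16),
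$$\mathbb E\|C\|^2\le m+\frac{264m^2}{\sigma\sqrt N}\le\frac{265m^2}{\sigma\sqrt N}.$$
In the present coding, $d(h,y)=(m-\langle h,y\rangle)/2$. By (4), its expected posterior variance is at most $(m/4)\,\mathbb E\|C\|\le5m^2\sigma^{-1/2}N^{-1/4}$. Apply Lemma 4.1.1. ∎

## 5. Reference Words from the Training Procedure

Section 4 needs a reference that is fixed before $R$ is drawn. The trained word $h$ does not qualify. Training on $V$ alone need not help, because nothing is assumed about that sample size. Section 5.1 instead identifies the words that $D$ learns reliably. Sections 5.2 to 5.4 select references from among them and prove the lemmas of Section 3.2.

### 5.1 Good Words

Call $z$ *$(k,\theta)$-good* if
$$P_{R'}\left[d(D(R',z),z)>k\right]\le\theta,$$
where $R'$ is a uniform size-$r$ subset of $\Omega$. The set of good words depends only on $D$, $k$, and $\theta$. For the actual word $y$ and $k=\rho w$, the probability above is the conditional probability of $E^*>\rho$ given the rearranged sequence and $V$. So Markov's inequality gives
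$$P(y\text{ is not }(\rho w,\theta)\text{-good})\le P(E^*>\rho)/\theta.\tag{17}$$

**Lemma 5.1.1**

*Suppose $s$ words are $(k,\theta)$-good and all agree on $R'$ with probability greater than $s\theta$. Then some word is within distance $k$ of all of them.*

**Proof of Lemma 5.1.1**

By a union bound, there is a set $R'$ on which the words agree and for which $d(D(R',z),z)\le k$ holds for each of them. The output $D(R',z)$ is the same for all of them. ∎

### 5.2 Coarse Validator

**Proof of Lemma 3.2.1**

Let $s=\lceil\gamma^{-2}\rceil$. Choose $r$ with $N(r)\ge2$ so large that
$$2s\left(\frac4{\gamma^4r}+\frac{20}{\gamma\alpha^2N(r)^{1/4}}\right)\le\beta.\tag{18}$$
Set $n_0=2\cdot4^sr$, $k=(1/2-\gamma)w$, and $\theta=(4^{-s}/2)^r/(2s)$. Let $\mathcal F$ be a maximal set of $(k,\theta)$-good words whose pairwise correlations are below $2\gamma^2$. By maximality, each good word has correlation at least $2\gamma^2$ with a member of $\mathcal F$.

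We claim that $|\mathcal F|<2s$. Otherwise take $2s$ members. At each position, some $s$ of them agree. There are at most $4^s$ subsets of size $s$, so some $s$ members agree on at least $4^{-s}m\ge2r$ positions. They agree on $R'$ with probability at least $(4^{-s}/2)^r>s\theta$. By Lemma 5.1.1, one word has correlation at least $2\gamma$ with each of them. View words as unit vectors with entries $\pm m^{-1/2}$. The average of these $s$ members then has squared norm at least $4\gamma^2$. But their pairwise correlations bound that squared norm by $1/s+2\gamma^2\le3\gamma^2$. This contradiction proves the claim.

The validator takes the first $c\in\mathcal F$ whose empirical correlation with $y$ on $R$ is at least $3\gamma^2/2$. It answers $f_c/w$, using Lemma 4.3.1 with $\sigma=\gamma^2$. If no member qualifies, it abstains.

Condition as in Section 2, so that $\mathcal F$ and $y$ are fixed. For each $c$, Chebyshev's inequality shows that the empirical correlation is off by more than $\gamma^2/2$ with probability at most $4/(\gamma^4r)$. For each $c$ with $\operatorname{cor}(y,c)\ge\gamma^2$, Lemma 4.3.1 and $m\le2w$ show that $|f_c/w-E^*|>\alpha$ with probability at most $20/(\gamma\alpha^2N(r)^{1/4})$. By (18), with probability at least $1-\beta$, none of these events occurs. In that case any selected $c$ has $\operatorname{cor}(y,c)\ge\gamma^2$, so any answer is within $\alpha$ of $E^*$. If in addition $y$ is good, then some member qualifies. Apply (17). ∎

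### 5.3 Fine Validator

Here the list of references may be very long. What matters is that only one member can be near $y$.

**Proof of Lemma 3.2.2**

Set $k=\rho w$ and $\theta=e^{-20\rho r}/3$. Let $\mathcal F$ be a maximal set of $(k,\theta)$-good words with pairwise distances greater than $2k$. Each good word is within $2k$ of a member.

Two words at distance at most $10k$ agree on $R'$ with probability at least
$$\left(1-\frac{10k}{m-r}\right)^r=(1-10\rho)^r\ge e^{-20\rho r}>2\theta.$$
If both are good, Lemma 5.1.1 puts them within $2k$ of each other. So distinct members of $\mathcal F$ are more than $10k$ apart.

If some $c\in\mathcal F$ has $d(h,c)\le3k$, the validator answers $f_c/w$, using Lemma 4.2.1 with $\lambda=5k$. Otherwise it abstains.

Condition as in Section 2. If the validator answers and $E^*\le2\rho$, then the selected $c$ is within $5k$ of $y$. At most one member of $\mathcal F$ is that close to $y$, and this member does not depend on $R$. So Lemma 4.2.1 applies without a union bound. We have $\lambda/m\le5\rho$ and $m/(\lambda r)\le1/(\rho r)$. Since $32\cdot25\sqrt5<1800$, the first inequality follows.

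If $y$ is good and $E^*\le\rho$, then some member is within $2k$ of $y$, and hence within $3k$ of $h$. So by (17), the probability that the validator abstains or $E^*>\rho$ is at most $(1+1/\theta)P(E^*>\rho)$. This gives the second inequality. ∎

### 5.4 One-Sided Validator

This validator is a disagreement bound in the sense of Kääriäinen (2005), with a reference word as the surrogate.

**Proof of Lemma 3.2.3**

Set $k=\rho w$ and $\theta=6^{-r}/3$. Let $\mathcal F$ be a maximal set of $(k,\theta)$-good words with pairwise distances greater than $2k$. Among any three words, two agree on at least $m/3$ positions. Since $m\ge6r$, those two agree on $R'$ with probability at least $6^{-r}>2\theta$. So Lemma 5.1.1 gives $|\mathcal F|\le2$.

For $c\in\mathcal F$, let $\hat d_c=(m/r)\,d(c_R,y_R)$. Set
$$U=\frac1w\min_{c\in\mathcal F}\left(d(h,c)+\hat d_c+k\right),$$
with $U=\infty$ if $\mathcal F$ is empty. Conditionally, each $\hat d_c$ has mean $d(c,y)$ and variance at most $m^2/(4r)\le w^2/r$. So with probability at least $1-2/(\rho^2r)$, all of them are within $k$ of their means. Then $U\ge E^*$ by the triangle inequality. If in addition $y$ is good and $E^*\le\rho$, a member within $2k$ of $y$ gives $U\le(3k+3k+k)/w=7\rho$. Apply (17). ∎

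## 6. Limits

Section 6.1 shows that the original filter lacks property (b). Section 6.2 shows that no valid bound can dispense with the main restrictions in Theorem 3.1.1.

### 6.1 Complete Filter

The complete filter of Bax and Callejas (2008) labels the working examples by $a$, repartitions all examples at random, and retrains. It accepts $a$ if the new error is at least $E(a)$ with probability greater than $\delta$.

**Theorem 6.1.1**

*Let $t=w=3s$, with $s\ge2$, and let $\delta<3/4$. There are a procedure and a distribution with $E^*=0$ surely, for which the complete filter gives a bound of at least $1/3$ with probability at least $1-s2^{1-s}$.*

For the same problem, $q=K/n$ is reliable once $n\ge4K$. So Algorithm 3.3.1 gives a bound of at most $\gamma K/n$ with probability at least $1-\delta$.

**Proof of Theorem 6.1.1**

Let the inputs be uniform on $[0,1]$, and let all labels be zero. The procedure predicts one at and above the smallest training input labeled one. If there is no such input, it predicts zero everywhere. So $E^*=0$.

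Let $a$ give label one to the $s$ smallest working inputs and zero to the others. Then $E(a)=1/3$. With probability at least $1-s2^{1-s}$, at least two of the $s$ smallest inputs overall are working inputs. Suppose this occurs. A random repartition puts one of these two in the training set with probability at least $3/4$. The retrained classifier then errs on every example that is neither labeled one nor among the $s$ smallest. At most $2s-2$ examples are exempt, so there are more than $s$ working errors. Hence $a$ is accepted. ∎

### 6.2 All Valid Bounds

Call any statistic $B$ *$\delta$-valid* for a procedure if $P(E^*\le B)\ge1-\delta$ under every distribution. The parity constructions below adapt those of Gastpar et al. (2024a).

**Theorem 6.2.1**

1. *(The threshold $1/2$.) For $t\ge2$ and $\delta\le1/10$, there are a procedure and a distribution with $wE^*\sim\operatorname{Bin}(w,1/2)$, under which every $\delta$-valid bound has $P(B\ge1)\ge1/5$.*
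2. *(A tail condition is needed.) For $2\le s<t$ and $\delta<2^{-s-3}$, there is a procedure such that every $\delta$-valid bound has $P(B\ge1/2)>1/2$ under some distribution with $P(E^*>0)\le2^{-s}$.*
3. *(The order $1/n$.) For $t=w$ and $\delta\le1/10$, there are a procedure and a distribution with $E^*=0$ surely, under which every $\delta$-valid bound has $P(B\ge1/n)\ge2/5$.*
4. *(Polynomial dependence on $\delta$.) For large even $t$ and $\delta=1/(20\sqrt t)$, any constant satisfying (a) and (b) of Theorem 3.1.1 has $K(1/10,\delta)>t/600$, which is of order $\delta^{-2}$.*

**Proof of Theorem 6.2.1**

For the first two parts, let inputs be uniform on $\mathbb F_2^{t-s}$. Under $P_0$, labels are independent fair bits. Under $P_g$, they are given by a linear functional $g$. Let $\bar P$ be the uniform mixture of the sample laws $P_g$. Let $A$ be the event that the training inputs span the space and the training labels fit a linear functional $\hat g$. Then $P_g(A)\ge1-2^{-s}$. On $A$, the likelihood ratio of $\bar P$ to $P_0$ for the observed data is $2^s$. Under $P_0$, given the observed data, $wE^*\sim\operatorname{Bin}(w,1/2)$ for any procedure.

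For part 1, take $s=1$. Predict $1-\hat g$ on $A$ and zero otherwise. Under each $P_g$, the error on $A$ is one. So validity gives $\bar P(A,\ B\ge1)\ge1/2-\delta$. Hence $P_0(B\ge1)\ge(1/2-\delta)/2\ge1/5$.

For part 2, predict $\hat g$ on $A$ and zero otherwise, so that $P_g(E^*>0)\le2^{-s}$. If $P_g(B<1/2)\ge1/2$ for every $g$, then $\bar P(A,\ B<1/2)\ge1/4$. So $P_0(B<1/2)\ge2^{-s-2}$, and $P_0(B<E^*)\ge2^{-s-3}>\delta$. This contradicts validity.

For part 3, use a single input value, all labels zero, and a procedure that predicts zero. Compare with labels that equal one with probability $1/(2t)$. Under that alternative, all training labels are zero with probability at least $1/2$. Independently, some working label is one with probability at least $1/3$. So validity forces $P(B<1/n)\le6\delta\le3/5$ when all training labels are zero.

For part 4, take $w=t$. Let each input be a fair bit together with an independent uniform vector in $\mathbb F_2^{t/2-1}$. If the bit is zero, the label and the prediction are zero. On the other examples, use the construction of part 1, with $A$ also requiring that exactly $t/2$ training bits equal one. Then
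$$\bar P(A)\ge\tfrac12(2t)^{-1/2}\ge7\delta,$$
and the likelihood ratio on $A$ is two. Under $\bar P$, given $A$, we have $wE^*\sim\operatorname{Bin}(w,1/2)$. Under $P_0$, we have $wE^*\sim\operatorname{Bin}(w,1/4)$. Validity and Hoeffding's inequality give
$$P_0(B\ge0.45)\ge3\delta-e^{-t/200},\qquad P_0(E^*>0.3)\le e^{-t/200}.$$
For large $t$, the conclusion of (b) therefore fails under $P_0$ with $q=0.3$ and $\gamma=1/10$. But this $q$ would be reliable if $K\le t/600$. ∎

## 7. Discussion

A worst likely assignment bound can be valid for every distribution and still approach the realized error whenever training reliably beats chance. Its accuracy is relative to the reliable error level, down to levels of order $1/n$. The procedure may be arbitrarily unstable, and it is trained on all labeled examples.

The result does not give a practical method for the very small data sets that motivated Bax and Callejas, and we report no experiments. The filter enumerates words and solves convex programs of exponential size. For the full range of $q$, our proof makes $K$ doubly exponential in a polynomial of $1/(\gamma\delta)$. For accurate procedures, $K$ is polynomial. We do not claim that the fifth power in (1) is necessary.

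Several questions remain open:

1. Can the very slow rate in Lemma 4.3.1 be replaced by a negative power of $r$?
2. What is the best exponent in Lemma 4.2.1, and what is the weakest tail condition that can replace (1)?
3. Can leading constant one be reached with polynomially many calls to the training procedure?
4. What is the corresponding result for more than two classes? Sections 4.3, 5.2, and 5.4 all use the fact that labels are binary.
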